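# On the weak convergence of arbitrary density estimators in the uniform topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under standard conditions, the centered and rescaled kernel density estimator has no nontrivial weak limit in the uniform topology. We ask whether another estimator can have one. Let the density lie in a ball of the Besov space $B^\beta_{q,\infty}(\mathbb R^d)$, $\beta q>d$. We consider all estimators $T_n$, continuous on the unit cube, with uniform error $O_P(\varepsilon_n)$ there, where $\varepsilon_n\to0$ no faster than the minimax rate. The estimator may use a random seed, and its centering $c_n$ may depend on the density and the seed, but not on the data. We give a Lindeberg-type condition on $(\varepsilon_n,r_n)$ which is necessary for some such $r_n(T_n-c_n)$ to converge weakly at every density, and is sufficient when $\beta q\ne2d$. In particular, an estimator with the minimax rate can obey a root-$n$ Donsker theorem if and only if $\beta q<2d$. When $\beta q>2d$, we find the exact threshold for $r_n$, which disappears once $\varepsilon_n\gg n^{-\beta/(2\beta+2d)}$. For $\beta q\neq 2d$, the seed can be removed from the Donsker theorem, with $c_n=\mathbb ET_n$, at the cost of a logarithmic factor and of a null set for any given prior. We also find the exact threshold when a nonrandom centering must work at every density.

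**AMS Subject Classifications:** 60F17, 62G07, 62G20.

**Keywords:** Density estimation, weak convergence, uniform topology, Besov space, replicability.

## 1 Introduction

Let $X_1,X_2,\dots$ be independent observations from a density $f$ on $\mathbb R^d$, and let
$$\widehat f_n(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big)$$
be the Parzen-Rosenblatt estimator. Ruymgaart (1998), Nishiyama (2011) and Stupfler (2014) showed that $r_n(\widehat f_n-\mathbb E\widehat f_n)$ has no nondegenerate weak limit in $L^2$, and then in $L^p$ for $p<\infty$, when $r_n=o(\sqrt n)$. Stupfler (2016) settled the uniform topology. Under conditions like those of Giné and Guillou (2002), the process tends to $0$ if $r_n$ is negligible with respect to $\sqrt{nh^d/|\log h|}$, and has no Borel limit if their ratio tends to a limit in $(0,\infty]$. He also treated linear wavelet estimators and suggested that other estimators would behave alike.

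These proofs use the linearity of the estimator. They leave open whether the obstruction belongs to the method or to the problem: **can an accurate density estimator satisfy a functional limit theorem in the uniform topology?**

We study this question on a ball of $B^\beta_{q,\infty}(\mathbb R^d)$, with $\gamma=\beta-d/q>0$. The minimax rate in the uniform norm is then
$$\varepsilon_n^*=(\log n/n)^{\gamma/(2\gamma+d)}$$
(Donoho *et al.*, 1996, Lepski, 2013). Estimators are continuous on $[0,1]^d$ and may use a random seed. The centering may depend on $f$ and on the seed. Given an accuracy $\varepsilon_n\to0$ of order at least $\varepsilon_n^*$, we ask for which $r_n$ some estimator with that accuracy has a weak limit at every $f$. One condition is always necessary (Theorem 1), and it is sufficient when $\beta q\ne2d$ (Theorem 2). Theorem 3 makes the answer explicit.

- If $\beta q<2d$, there is no obstruction. An estimator with the minimax rate converges, at rate $\sqrt n$ around its centering, to a Gaussian process. This covers Sobolev balls of order $\beta\in(d/2,d)$.
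- If $\beta q\ge2d$, no estimator with the minimax rate has a root-$n$ limit.
- If $\beta q>2d$ and $\varepsilon_n=O(n^{-\beta/(2\beta+2d)})$, a limit is possible exactly when $r_n=o(v_n)$, for an explicit $v_n$. On Hölder balls, $v_n$ is Stupfler's threshold at the bandwidth $\varepsilon_n^{1/\beta}$. If $\varepsilon_n\gg n^{-\beta/(2\beta+2d)}$, every $r_n$ is possible.

Theorem 4 describes what remains true without the seed.

Two other lines of work are close to ours. The first concerns arbitrary estimators. Pfanzagl (2000) found obstructions to locally uniform limit laws for real-valued functionals. Low (1995) and Derumigny and Schmidt-Hieber (2023) bounded the variance from below in terms of the bias, and the latter noted that variance can be negligible in sparse models. Moment bounds cannot decide our question, because a rare event may carry all the variance.

The second concerns replicable algorithms, which return the same output on two independent samples when they share a seed (Impagliazzo *et al.*, 2022). For $N$ means, exact replicability costs a factor of about $N$ in sample size (Bun *et al.*, 2023, Hopkins *et al.*, 2024; see Banihashem *et al.*, 2026, for composition). The exponent $\beta/(2\beta+2d)$ is what this cost predicts, and the rounding scheme we use is that of Raz (2011) and Kindler *et al.* (2008). Weak convergence asks for much less than identical outputs. Our main tool, Proposition 1, shows that reducing the uniform fluctuations by a large constant factor already costs as much as removing them. Approximate replicability was studied for classification by Hopkins *et al.* (2025), but we know of no earlier bound of this kind.

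Section 2 contains the results and their proofs. Section 3 discusses their scope.

## 2 Main results

Throughout, $S=[0,1]^d$ and $\|\cdot\|$ is the uniform norm of $\mathcal C(S)$. Fix $q\in[1,\infty]$, $\beta>d/q$ and $L>0$, and put $p=\lfloor\beta\rfloor+1$. Let $\Sigma$ be the set of uniformly continuous densities on $\mathbb R^d$ such that
$$\sup f\le L\quad\text{and}\quad\|\Delta_u^pf\|_{L^q(\mathbb R^d)}\le L|u|^\beta\ \text{ for all }u\in\mathbb R^d,$$
where $\Delta_u^p$ is the difference operator of order $p$. It is a complete separable metric space for the sum of the $L^1$ and $L^\infty$ distances. We fix a Gaussian density $f_0$ whose variance is so large that it satisfies both bounds with $L/2$, and put $\mu=\frac12\min_Sf_0$.

An *estimator* is a sequence of measurable maps $T_n=T_n(X_1,\dots,X_n,U)$ into $\mathcal C(S)$, where the seed $U$ is uniform on $[0,1]$ and independent of the data. A *centering* is a sequence $c_n=c_n(f,U)\in\mathcal C(S)$, measurable in $U$. Since $\mathcal C(S)$ is closed in $\ell^\infty(S)$, weak convergence to a Borel limit means the same in both spaces.

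Let $(r_n)$ and $(\varepsilon_n)$ be positive nonrandom sequences. We always assume:

**(A)** $\varepsilon_n\to0$ and $\liminf\varepsilon_n/\varepsilon_n^*>0$.

The pair $(\varepsilon_n,r_n)$ is *attainable* if there are an estimator and a centering such that, for every $f\in\Sigma$,
$$\|T_n-f\|=O_P(\varepsilon_n)\quad\text{and}\quad r_n(T_n-c_n)\text{ converges weakly in }\mathcal C(S).\tag{1}$$

For large $n$, let $j_0$ be the largest integer with $2^{-j_0\beta}\ge\varepsilon_n$, and let $J=\lfloor j_0\beta/\gamma\rfloor$. If $q<\infty$, put $k_j=2^{q(j_0\beta-j\gamma)}$. If $q=\infty$, then $J=j_0$ and we put $k_J=2^{Jd}$. Finally, let
$$\sigma_j^2=\frac{2^{jd}}{n\varepsilon_n^2},\qquad b_j=\sqrt{\frac{2^{jd}\log(2k_j)}n}.$$
Up to constants, $k_j$ is the number of wavelet coefficients of level $j\in[j_0,J]$ that can exceed $\varepsilon_n$, $\sigma_j$ is their standard error in units of $\varepsilon_n$, and $b_j$ is the largest of their errors. Our Lindeberg-type condition is:

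**(L)** For every $\delta>0$, $\quad\displaystyle\Lambda_n(\delta):=\sum_{j=j_0}^Jk_j\sigma_j^2\,\mathbb 1\{r_nb_j>\delta\}\to0.$

Below, $C$ is a constant that does not depend on $n$ or $f$. For $j_0\le j\le J$ we have $1\le k_j\le2^{jd}$. By (A), for large $n$,
$$2^{-J\gamma}\le C\varepsilon_n,\qquad\sigma_J^2\le C/\log n,\qquad2^{Jd}\le n.\tag{2}$$
If $q<\infty$, then also
$$k_J\le C,\qquad k_j2^{-jd}=2^{-(j-j_0)\beta q},\qquad k_j\sigma_j^2=k_{j_0}\sigma_{j_0}^2\,2^{(j-j_0)(2d-\beta q)}.\tag{3}$$

We begin with a finite-dimensional result. Let $(P_\theta)$ be a model indexed by $\Theta=[-1,1]^N$, and let $d\theta$ be the uniform probability on $\Theta$. The coordinates are split into groups. Group $g$ has $N_g\ge1$ members, which share a noise level $\tau_i=\tau_g>0$. With $(e_i)$ the canonical basis, we assume:

**(O)** Whenever $\theta$ and the points $\theta^i=\theta+u_ie_i$, $i\le N$, lie in $\Theta$, the likelihood ratios $dP_{\theta^i}/dP_\theta$ exist, are uncorrelated under $P_\theta$, and have second moments at most $\exp(u_i^2/\tau_i^2)$.

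Put $s_g=\tau_g\sqrt{\log(2N_g)}$, $\Gamma^2=\sum_i\tau_i^2$ and $\eta_0=10^{-4}$.

**Proposition 1.** *Assume (O) and $\max_gs_g\le1$. Let $z$ be a statistic with values in $\Theta$ such that $\int\mathbb E_\theta|z-\theta|_\infty\,d\theta\le\eta_0$. Put $w=\eta_0\min_gs_g$ and*
$$Q(\theta)=\sup_{y\in\mathbb R^N}P_\theta(|z-y|_\infty\le w).$$
*Then $\int(1-Q)\,d\theta\ge\eta_0\min(1,\Gamma)$, and $Q(\theta)\le0.8$ for some $\theta$.*

**Proof of Proposition 1.** If $|u_i|\le x\tau_i$ for all $i$, Bessel's inequality gives, for every event $E$,
$$\sum_i\big(P_{\theta^i}(E)-P_\theta(E)\big)^2\le\tfrac14\big(e^{x^2}-1\big).\tag{4}$$
(This is a case of Theorem 2.5 in Derumigny and Schmidt-Hieber, 2023. Deb and Banerjee, 2026, use orthogonal scores on a cube for exact replicability.) In particular $\theta\mapsto P_\theta$ is continuous in total variation. Hence $Q$ is continuous, and the smallest median $m_i(\theta)$ of $z_i$ under $P_\theta$ is a Borel function.

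*Step 1: a random path.* Let $B_g=\lceil2/s_g\rceil$ and $M_g=\lceil50\sqrt{\log(2N_g)}\rceil$. A *long step* in group $g$ has length $1/B_g\le s_g/2$. It consists of $M_g$ *short steps*, each of length $h_g=1/(B_gM_g)\le\tau_g/100$. Note that
$$B_g\le3/s_g,\qquad M_g\le52\sqrt{\log(2N_g)},\qquad B_gM_g\le156/\tau_g.$$
Choose a coordinate $I$ with $P(I=i)=\tau_i^2/\Gamma^2$, and let $g$ be its group. Choose $\theta^{(0)}$ uniformly in $\{\theta\in\Theta:\theta_I\le0\}$, and put $\theta^{(r)}=\theta^{(0)}+rh_ge_I$ for $0\le r\le B_gM_g$. The path has length 1. Given $I$, each of its points has density at most 2 with respect to $d\theta$. Call the path *good* if $Q>0.8$ at all these points.

*Step 2: paths are good if $\eta=\int(1-Q)\,d\theta$ is small.* Let $\chi=\min(0.9,\max(0.8,Q))$. Let $\theta^{i\pm}$ be the point one short step from $\theta$ in direction $\pm e_i$, or $\theta$ itself if that point is outside $\Theta$. Apply (4) with $x=1/100$ to balls that nearly attain $Q(\theta)$. For either sign,
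$$\sum_i\big(Q(\theta)-Q(\theta^{i\pm})\big)_+^2\le10^{-4}.$$
Thus $D_i^\pm(\theta)=(\chi(\theta)-\chi(\theta^{i\pm}))_+$ vanishes when $Q(\theta)\ge0.91$. By the Cauchy-Schwarz inequality,
$$\sum_i\tau_iD_i^\pm\le0.01\,\Gamma\,\mathbb 1\{Q<0.91\}.$$
The absolute change of $\chi$ over a step of the path is $D_I^+(\theta^{(r)})+D_I^-(\theta^{(r+1)})$. The total variation $V$ of $\chi$ along the path therefore satisfies
$$\mathbb EV\le\sum_i\frac{\tau_i^2}{\Gamma^2}\cdot\frac{156}{\tau_i}\cdot2\int(D_i^++D_i^-)\,d\theta\le\frac{6.24}\Gamma\cdot\frac\eta{0.09}\le\frac{70\eta}\Gamma.$$
If the path is not good, then $Q(\theta^{(0)})<0.9$ or $V\ge0.1$. Hence
$$P(\text{not good})\le20\eta+700\eta/\Gamma.\tag{5}$$

*Step 3: medians barely move along good paths.* Suppose that $Q(\theta)>0.8$, and take a ball $\mathcal B$ of radius $w$ with $P_\theta(z\in\mathcal B)>0.8$. If $P_{\theta'}(z\in\mathcal B)>1/2$, then both vectors of medians lie in $\mathcal B$, so $|m(\theta')-m(\theta)|_\infty\le2w$.

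By (4), this applies to every short step from $\theta$. By (4) with $x=\frac12\sqrt{\log(2N_g)}$, it also applies to the forward long steps from $\theta$ in group $g$, except in at most
$$\frac{(2N_g)^{1/4}}{4(0.3)^2}\le4N_g^{1/4}$$
directions.

Given $g$, the coordinate $I$ is uniform in its group. So, for a given long step, the probability that the path is good and $m_I$ moves by more than $2w$ is at most $8N_g^{-3/4}$. On a good path, $m_I$ never moves by more than $2wM_g$ in a long step. The expected total displacement of $m_I$, restricted to good paths, is thus at most
$$B_g\cdot2w\big(1+8M_gN_g^{-3/4}\big)\le834\,wB_g\le2502\,\eta_0.$$

*Step 4: conclusion.* We have $|m_i(\theta)-\theta_i|\le2\mathbb E_\theta|z_i-\theta_i|$. At each end of the path, $|m_I-\theta_I|$ therefore has expectation at most $4\eta_0$. Since $\theta_I$ moves by 1, the triangle inequality gives $P(\text{good})\le2510\,\eta_0<1/2$. So $Q\le0.8$ somewhere, and (5) gives $\eta\ge\min(1,\Gamma)/1440$. ∎

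We now place infinitely many such cubes inside $\Sigma$ at once. This gives a statement about fixed densities.

**Theorem 1.** *Assume (A), and suppose that (L) fails. There is a probability measure $\Pi$ on $\Sigma$ with the following property. For every estimator, and for $\Pi$-almost every $f$, either $\|T_n-f\|$ is not $O_P(\varepsilon_n)$, or no centering makes $r_n(T_n-c_n)$ tight in $\mathcal C(S)$. In particular, $(\varepsilon_n,r_n)$ is not attainable.*

**Proof of Theorem 1.** Choose $\delta>0$ such that $\Lambda_n(\delta)\ge\delta$ for infinitely many $n$, and consider only those $n$.

*Step 1: blocks.* Fix a smooth $\varphi$ with compact support in $(0,1)^d$, $\int\varphi=0$ and $\sup|\varphi|=1$. Let $\varphi_D$ be its copy, with the same height, on a dyadic cube $D$. For $N$ disjoint cubes of side $2^{-i}$ and $|\theta_D|\le1$,
$$\Big\|\Delta_u^p\sum_D\theta_D\varphi_D\Big\|_{L^q}\le C(N2^{-id})^{1/q}\min\{1,(2^i|u|)^p\}.\tag{6}$$

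Let $l\ge1$, and let $n$ be large. For each $j\in[j_0,J]$ with $r_nb_j>\delta$, take $N_j=\lfloor k_j2^{-ld}/2\rfloor$ dyadic cubes of side $2^{l-j}$ in $S$. Discard the levels with $N_j=0$. By (3) and $\beta q>1$, the total volume is at most 1; this is also clear for $q=\infty$. The cubes can therefore be chosen disjoint, by placing the larger ones first.

The *block* $(n,l)$ is the function $a\sum_D\theta_D\varphi_D$, where $a=\kappa2^{l\beta}\varepsilon_n$ and $\kappa$ is a small constant. At each level,
$$a\big(N_j2^{(l-j)d}\big)^{1/q}\le\kappa2^{-(j-l)\beta}.\tag{7}$$

Suppose that the block is added to a fixed function, and that the sums are densities bounded below by $\mu$ on $S$. The $\varphi_D$ have disjoint supports and integral zero. Hence the likelihood ratios for $n$ observations have product moment 1 for two different cubes. For a single cube of side $2^{l-j}$, the second moment is
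$$\Big(1+a^2u^2\int\varphi_D^2/f\Big)^n\le\exp(u^2/\tau_j^2),\qquad\tau_j^2=\frac{\mu2^{(j-l)d}}{na^2}.$$
So (O) holds, with the levels as groups.

We check the sizes in Proposition 1. By (2), $s_j^2\le C2^{-l(d+2\beta)}$ with $C$ free of $l$, so $s_j\le1$ for all $l\ge l_0$, say. The discarded levels have $k_j<2^{ld+1}$, so they contribute $O(\sigma_J^2)=o(1)$ to $\Lambda_n(\delta)$. The others have $N_j\ge\max(1,k_j2^{-ld}/4)$ and $r_nb_j>\delta$. Consequently there is $\xi_l>0$ such that, for large $n$,
$$\Gamma\ge\xi_l\quad\text{and}\quad r_naw\ge\xi_l.\tag{8}$$

*Step 2: the measure $\Pi$.* Choose blocks $(n_t,l_t)$, $t\ge1$, such that every $l\ge l_0$ occurs infinitely often. Let $n_t$ increase so quickly that (8) holds, no two blocks use the same side length, and $\sum_t2^{l_t\beta}\varepsilon_{n_t}\le1$. Let $F$ be $f_0$ plus all the blocks, with independent coefficients uniform on $[-1,1]$.

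We have $\sup|F-f_0|\le\kappa$. By (6) and (7),
$$\|\Delta_u^p(F-f_0)\|_{L^q}\le C\kappa\sum_{i\ge0}2^{-i\beta}\min\{1,(2^i|u|)^p\}\le C\kappa|u|^\beta.$$
For small $\kappa$, therefore, $F\in\Sigma$ and $F\ge\mu$ on $S$. Let $\Pi$ be the law of $F$.

*Step 3: consequences of accuracy and tightness.* For block $t$, let $\ell(G)$ be the vector with entries $\int G\varphi_D/\int\varphi_D^2$. With $C_\varphi=\int|\varphi|/\int\varphi^2$, each entry is bounded by $C_\varphi\|G\|$. It is also bounded by $C_\varphi$ times the oscillation of $G$ on $D$. With $n=n_t$, define
$$E_t(f,U)=\mathbb E_f\big[\min(2,C_\varphi\|T_n-f\|/a)\,\big|\,U\big],\qquad Q_t(f,U)=\sup_yP_f\big(|\ell(T_n)/a-y|_\infty<w\,\big|\,U\big).$$
Both are measurable, since $y$ may be taken rational.

Suppose that $\|T_n-f\|=O_P(\varepsilon_n)$ and that $r_n(T_n-c_n)$ is tight. Tightness gives equicontinuity in probability, so $|\ell(r_n(T_n-c_n))|_\infty\to0$ in probability. By (8), there are then $l\ge l_0$ and $t_0$ such that, along the indices $t\ge t_0$ with $l_t=l$,
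$$\mathbb EE_t(f,U)\le\eta_0/4\quad\text{and}\quad\mathbb EQ_t(f,U)\to1.$$
Let $\mathcal A$ be the measurable set of those $f$ with these two properties, for given $l$ and $t_0$. It suffices to prove that $\Pi(\mathcal A)=0$.

*Step 4: localization.* Suppose that $\Pi(\mathcal A)>0$, and let $0<\eta\le\eta_0/8$. By the martingale convergence theorem, there is an event $H$ of positive probability, determined by finitely many blocks, with $P(F\notin\mathcal A\mid H)\le\eta$.

Take $t$ large with $l_t=l$. Given $H$, the coefficient vector $\theta$ of block $t$ is uniform, and is independent of $U$ and of the other blocks. Condition on these as well, and let $G$ be $F$ minus block $t$. Let $z$ be $\ell(T_n-G)/a$ with its entries truncated to $[-1,1]$. Since $\ell(F-G)/a=\theta$, we have
$$\mathbb E_\theta|z-\theta|_\infty\le E_t(F,U)\quad\text{and}\quad Q(\theta)\ge Q_t(F,U).$$
Now $\mathbb E[E_t(F,U)\mid H]\le\eta_0/4+2\eta\le\eta_0/2$. By Markov's inequality, Proposition 1 applies with conditional probability at least $1/2$. Hence
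$$\mathbb E[1-Q_t(F,U)\mid H]\ge\tfrac12\eta_0\min(1,\xi_l).$$
By dominated convergence, the upper limit of the left-hand side is at most $\eta$. This is a contradiction for small $\eta$. ∎

For the converse we need a rounding scheme whose stability is governed by the Euclidean norm. The next result is due to Kindler *et al.* (2008), following Raz (2011). We include its short proof.

**Proposition 2.** *For every $N$ there is a measurable map $R:\mathbb R^N\times[0,1]\to\mathbb R^N$ such that, for all $y,y'$,*
$$|R(y,U)-y|_\infty\le1\quad\text{and}\quad P\big(R(y,U)\ne R(y',U)\big)\le\pi|y-y'|_2.$$

**Proof of Proposition 2.** Consider the density $\phi_y(x)=\prod_i\cos^2(\pi(x_i-y_i)/2)\,\mathbb 1\{|x_i-y_i|\le1\}$. Use $U$ to generate a Poisson process of points $(x,v,t)$ with unit intensity on $\mathbb R^N\times(0,1)\times(0,\infty)$. Let $R(y,U)$ be the $x$-coordinate of the point with the smallest $t$ among those with $v<\phi_y(x)$. On the null event that this is undefined, put $R(y,U)=y$.

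The first point under either of the graphs of $\phi_y$ and $\phi_{y'}$ is uniform on the union of the two regions. If it lies under both, the two roundings agree. They therefore differ with probability at most
$$\int|\phi_y-\phi_{y'}|\le2\big\|\sqrt{\phi_y}-\sqrt{\phi_{y'}}\big\|_{L^2}\le\pi|y-y'|_2.$$
The last bound holds because the partial derivatives of $\sqrt{\phi_0}$ are orthogonal in $L^2$ and have norm $\pi/2$. ∎

Let $K$ be the standard Gaussian density. Write $G_f$ for the centered continuous Gaussian process on $S$ with the covariance of $x\mapsto K(x-X_1)\mathbb 1_S(X_1)$. Its variance is positive everywhere unless $f$ vanishes on $S$.

**Theorem 2.** *Assume (A), (L) and $\beta q\ne2d$. Then $(\varepsilon_n,r_n)$ is attainable, with limit $0$. If $\liminf r_n\varepsilon_n>0$, the limit can instead be made nondegenerate. If $r_n=\sqrt n$, it can be taken to be $G_f$.*

**Proof of Theorem 2.** We use a tensor product Daubechies basis of regularity greater than $\beta$. Let $(\Psi_\lambda)_{\lambda\in\mathcal I_j}$ be the basis functions of level $j\ge0$ whose support meets $S$, with the scaling functions included in $\mathcal I_0$. Normalize them by $\int\Psi_\lambda^2=2^{-jd}$, and put $\alpha_\lambda=2^{jd}\int f\Psi_\lambda$.

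We need the following standard facts (Meyer, 1992, Chapter 6; Giné and Nickl, 2016, Section 4.3). We have $|\mathcal I_j|\le C2^{jd}$ and $\sum_{\lambda\in\mathcal I_j}|\Psi_\lambda|\le C$. For $f\in\Sigma$, the series $\sum\alpha_\lambda\Psi_\lambda$ converges uniformly to $f$ on $S$, and
$$\|(\alpha_\lambda)_{\lambda\in\mathcal I_j}\|_{\ell^q}\le C2^{-j\gamma}.\tag{9}$$
The empirical coefficient $\widehat\alpha_\lambda=n^{-1}\sum_i2^{jd}\Psi_\lambda(X_i)$ has variance at most $L2^{jd}/n$, and its summands are bounded by $C2^{jd}$.

*Step 1: the estimator.* Each level $j\le J$ is declared *frozen* or *free*, with the help of a pivot $j^*$.

- If $\beta q<2d$, let $j^*=J$ and freeze all levels.
- If $\beta q>2d$, choose $\delta_n\to0$ with $\Lambda_n(\delta_n)\to0$. Let $j^*$ be the smallest $j\in[j_0,J]$ with $r_nb_j>\delta_n$, or $J+1$ if there is none. If $j^*=j_0$, freeze all levels. Otherwise freeze the levels $j\ge j^*$.

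Fix $\nu\in(0,d/2]$, with $\nu(q+2)<|\beta q-2d|$ if $q<\infty$. Define the tolerances
$$t_j=\varepsilon_n\big(2^{-\nu|j-j^*|}+2^{-\nu(J-j)}\big),\qquad0\le j\le J.$$
Their sum is at most $C\varepsilon_n$, and (2) gives $\sqrt{2^{jd}\log n/n}\le Ct_j$. By Bernstein's inequality, there is a constant $A>1$ such that the event
$$\Omega_n=\{|\widehat\alpha_\lambda-\alpha_\lambda|\le(A-1)t_j\text{ for all }\lambda\in\mathcal I_j,\ j\le J\}$$
has probability at least $1-1/n$ for large $n$.

Let $\widehat y_\lambda=\operatorname{sign}(\widehat\alpha_\lambda)(|\widehat\alpha_\lambda|/t_j-A)_+$. Apply the map $R(\cdot,U)$ once, to the vector of all $\widehat y_\lambda$ at frozen levels, and leave the other entries unchanged. Call the result $\widetilde y$, and put
$$T_n=\sum_{j\le J}t_j\sum_{\lambda\in\mathcal I_j}\widetilde y_\lambda\Psi_\lambda.$$
Define $y_\lambda$ and $c_n$ in the same way, with $\alpha_\lambda$ in place of $\widehat\alpha_\lambda$. By (2) and (9), $\|c_n-f\|\le C\varepsilon_n$, and $\|T_n-f\|\le C\varepsilon_n$ on $\Omega_n$.

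Let $\mathcal A_j=\{\lambda\in\mathcal I_j:|\alpha_\lambda|>t_j\}$. We always have $|\widehat y_\lambda-y_\lambda|\le|\widehat\alpha_\lambda-\alpha_\lambda|/t_j$. On $\Omega_n$, both $\widehat y_\lambda$ and $y_\lambda$ vanish outside $\mathcal A_j$. By (9),
$$|\mathcal A_j|\le C2^{jd},\qquad\text{and}\qquad|\mathcal A_j|\le Ck_j2^{\nu q|j-j^*|}\ \text{ if }q<\infty.\tag{10}$$

*Step 2: frozen levels.* Suppose that some level is frozen. By Proposition 2, the frozen parts of $T_n$ and $c_n$ differ with probability at most
$$\frac1n+C\Big(\sum_{j\text{ frozen}}|\mathcal A_j|\,\sigma_j^2\,2^{2\nu|j-j^*|}\Big)^{1/2}\le\frac1n+C\big(k_{j^*}\sigma_{j^*}^2\big)^{1/2}.\tag{11}$$
To justify the second inequality, we bound the $j$th term in two cases.

- Suppose that $\beta q<2d$, or that $2d<\beta q<\infty$ and $j\ge j^*$. By (3) and (10), the term is at most $Ck_{j^*}\sigma_{j^*}^22^{-(|\beta q-2d|-\nu(q+2))|j-j^*|}$.
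- In the remaining case, $j\le j^*=j_0$. The term is then at most $Ck_{j_0}\sigma_{j_0}^22^{-(2d-2\nu)(j_0-j)}$.

Both series are geometric. The bound (11) tends to 0, because $k_{j^*}\sigma_{j^*}^2$ is at most $C/\log n$ if $\beta q<2d$, and at most $\Lambda_n(\delta_n)$ if $\beta q>2d$.

*Step 3: free levels.* If there are any, they are the levels $j\le j_1=j^*-1$, where $j_1\in[j_0,J]$. By (10), $|\mathcal A_j|\le Ck_{j_1}2^{C(j_1-j)}$. We apply the maximal form of Bernstein's inequality (van der Vaart and Wellner, 1996, Lemma 2.2.10). Its subexponential term is dominated by its subgaussian term, because $2^{Jd}\log n/n\to0$. On $\Omega_n$, the free part of $T_n-c_n$ thus has expected norm at most
$$C\sum_{j\le j_1}\mathbb E\max_{\lambda\in\mathcal A_j}|\widehat\alpha_\lambda-\alpha_\lambda|\le C\sum_{j\le j_1}\sqrt{\frac{2^{jd}}n\big(\log(2k_{j_1})+j_1-j\big)}\le Cb_{j_1}.\tag{12}$$
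Since $r_nb_{j_1}\le\delta_n$, we conclude that $r_n\|T_n-c_n\|\to0$ in probability.

*Step 4: nondegenerate limits.* If $\liminf r_n\varepsilon_n>0$, add to $T_n$ the constant $1/r_n$ whenever the first coordinate of $X_1$ exceeds that of $X_2$. This preserves the accuracy and gives a Bernoulli limit.

If $r_n=\sqrt n$, let $\mathcal KG=\int_SK(\cdot-x)G(x)\,dx$ and put
$$T_n'=T_n-\mathcal KT_n+\frac1n\sum_{i=1}^nK(\cdot-X_i)\mathbb 1_S(X_i),\qquad c_n'=c_n-\mathcal Kc_n+\mathcal Kf.\tag{13}$$
The functions $K(x-\cdot)\mathbb 1_S$ are Lipschitz in $x\in S$, so they form a Donsker class (van der Vaart and Wellner, 1996, Theorems 2.5.6 and 2.7.11). Since $\mathcal K$ is bounded, $\sqrt n(T_n'-c_n')$ converges weakly to $G_f$, and $\|T_n'-f\|=O_P(\varepsilon_n)$. ∎

To make the classification explicit, put $\rho_n=n^{-1/2}\varepsilon_n^{-1-d/\beta}$. If $q=\infty$, let
$$v_n=\sqrt{nh_n^d/|\log h_n|},\qquad h_n=\varepsilon_n^{1/\beta}.$$
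If $2d<\beta q<\infty$, let
$$v_n=\frac1{\varepsilon_n}\sqrt{\frac{\mathcal N_n}{\log\mathcal N_n}},\qquad\mathcal N_n=\big(n\varepsilon_n^{2+d/\gamma}\big)^{(\beta q-d)/(\beta q-2d)}.$$

**Theorem 3.** *Assume (A).*

*(i) If $\beta q<2d$, every pair $(\varepsilon_n,r_n)$ is attainable.*

*(ii) If $\beta q>2d$, the pair $(\varepsilon_n,r_n)$ is attainable if and only if $\min(\rho_n,\,r_n/v_n)\to0$.*

*(iii) The pair $(\varepsilon_n^*,\sqrt n)$ is attainable if and only if $\beta q<2d$. In that case the limit can be taken to be $G_f$.*

**Proof of Theorem 3.** By Theorems 1 and 2, we only have to evaluate (L). Note that $k_{j_0}\sigma_{j_0}^2\asymp\rho_n^2$.

If $\beta q<2d$, then (2) and (3) give $\Lambda_n(\delta)\le Ck_J\sigma_J^2\to0$. This proves (i).

If $q=\infty$, the sum has one term and $b_{j_0}\asymp1/v_n$, which gives (ii). Now let $2d<\beta q<\infty$. Define the real number $\bar\jmath$ by $2^{-\bar\jmath(\beta q-2d)}=n\varepsilon_n^{q+2}$, and write $x=j-\bar\jmath$. Direct substitution gives
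$$k_j\sigma_j^2\asymp2^{-x(\beta q-2d)},\qquad k_j\asymp\mathcal N_n2^{-xq\gamma},\qquad b_j=\frac{2^{xd/2}}{v_n}\sqrt{\frac{\log(2k_j)}{\log\mathcal N_n}}.$$
By (A), $\mathcal N_n\to\infty$, and hence $J-\bar\jmath\to\infty$. We argue along subsequences.

- If $\rho_n\to0$, then $\Lambda_n(\delta)\le C\rho_n^2\to0$.
- Suppose that $r_n/v_n\to0$, and fix $x_0$. Then $r_nb_j\to0$ uniformly over the levels with $x\le x_0$. The other levels contribute at most $C2^{-x_0(\beta q-2d)}$. Since $x_0$ is arbitrary, (L) holds.
- Suppose that $\rho_n$ and $r_n/v_n$ are both bounded away from 0. Then $j_0\le\bar\jmath+O(1)$, so some level $j\in[j_0,J]$ has $x=O(1)$. This level alone violates (L).

This proves (ii).

For (iii), let $\varepsilon_n=\varepsilon_n^*$ and $r_n=\sqrt n$. Then $r_nb_j\to\infty$ uniformly in $j\in[j_0,J]$, so (L) says that $\sum_jk_j\sigma_j^2\to0$. If $\beta q>2d$, then $\rho_n\to\infty$ and this fails. If $\beta q=2d$, the sum has $j_0+1\asymp\log n$ equal terms, each of order $1/\log n$, and it fails again. The case $\beta q<2d$ follows from (i) and Theorem 2. ∎

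**Remark 1.** At the minimax accuracy there are three regimes outside the critical line $\beta q=2d$. On Hölder balls, the threshold for $r_n$ is of order $1/\varepsilon_n^*$. For $2d<\beta q<\infty$ it is of order
$$\frac1{\varepsilon_n^*}\cdot\frac{(\log n)^{(\beta q-d)/(2\beta q-4d)}}{\sqrt{\log\log n}}.$$
For $\beta q<2d$ there is no threshold.

**Remark 2.** When $\beta q>2d$, the transition is discontinuous. At $\varepsilon_n=n^{-\beta/(2\beta+2d)}$, the threshold is of order $n^{(2\beta+d)/(4\beta+4d)}/\sqrt{\log n}$, which is far below $\sqrt n$. Multiplying this accuracy by any factor tending to infinity makes every normalization attainable, as long as $\varepsilon_n\to0$.

We finally examine the role of the seed. Without it, the answer depends on whether convergence is required at every density or at almost every density.

**Theorem 4.** *(i) Assume (A). There are an estimator and a nonrandom centering $c_n(f)$ satisfying (1) at every $f\in\Sigma$ if and only if $r_nb_J\to0$. Here $b_J\asymp n^{-1/2}\varepsilon_n^{-d/(2\gamma)}$ if $q<\infty$, and $b_J\asymp1/v_n$ if $q=\infty$.*

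*(ii) Let $\beta q\ne2d$, and put*
$$\omega=\min\Big\{\frac\gamma{2\gamma+d},\ \frac\beta{2\beta+2d}\Big\}.$$
*For every Borel probability measure $\Pi$ on $\Sigma$, there is an estimator that uses no seed and satisfies, for $\Pi$-almost every $f$,*
$$\|T_n-f\|=O_P\big((\log^5n/n)^\omega\big)\quad\text{and}\quad\sqrt n\,(T_n-\mathbb E_fT_n)\to G_f\ \text{ weakly in }\mathcal C(S).$$

**Proof of Theorem 4.** (i) If $r_nb_J\to0$, use the estimator of Theorem 2 with $j^*=J+1$, $\nu=d/2$ and no frozen level. It involves no seed. The bound (12), which does not need $\beta q\ne2d$, gives $\|T_n-c_n\|=O_P(b_J)$.

Conversely, suppose that (1) holds on $\Sigma$ and that $r_nb_J\ge\delta>0$ along a subsequence, to which we restrict attention. Regard $U$ as part of the data. Use blocks with a single side length $2^{l-J}$ and amplitude $a=\kappa2^{l\gamma}\varepsilon_n$. They consist of one cube if $q<\infty$, and of all $2^{(J-l)d}$ cubes if $q=\infty$. By (6), for small $\kappa$, such a block $W$ satisfies
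$$\|\Delta_u^pW\|_{L^q}\le\tfrac L2\min\{|u|^\beta,2^{-(J-l)\beta}\}.\tag{14}$$
As in the proof of Theorem 1, for $l\ge l_0$ and large $n$ we have $s_g\le1$ and $r_naw\ge\xi_l>0$.

Define $E_{n,l}(f)$ and $Q_{n,l}(f)$ as in Step 3 of that proof, without conditioning on $U$. They are continuous in $f$. The closed sets
$$\{f:E_{n,l}(f)\le\eta_0\text{ and }Q_{n,l}(f)\ge0.9\text{ for all }n\ge n_0\},\qquad l\ge l_0,\ n_0\ge1,$$
cover the complete space $\Sigma_\mu=\{f\in\Sigma:f\ge\mu\text{ on }S\}$. By Baire's theorem, one of them contains an open ball of $\Sigma_\mu$.

Mollify the center of this ball and mix it slightly with $f_0$. This gives a density $G$ in the ball such that $\min_SG>\mu$, the two bounds defining $\Sigma$ hold with some $L'<L$, and $\|\Delta_u^pG\|_{L^q}=O(|u|^p)$.

We claim that, for large $n$, the ball contains $G+W$ for every choice of coefficients. Choose $u_0>0$ such that $\|\Delta_u^pG\|_{L^q}\le\frac L2|u|^\beta$ for $|u|\le u_0$. The smoothness constraint follows from the first bound in (14) for $|u|\le u_0$, and from the second for $|u|>u_0$. The other constraints hold because $a\to0$.

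Proposition 1 therefore applies, with $Q\ge0.9$ on the whole of $\Theta$. This contradicts its last assertion.

(ii) Take the estimator of Theorem 2 with $\varepsilon_n=(\log^4n/n)^\omega$ and all levels frozen. The pivot is $J$ if $\beta q<2d$, and $j_0$ otherwise. In both cases $k_{j^*}\sigma_{j^*}^2\asymp\log^{-4}n$, so (11) gives $P_f(T_n\ne c_n)\le C\log^{-2}n$.

Let $n_k=\lfloor2^k/(16k)\rfloor$. By Markov's inequality and the Borel-Cantelli lemma, for each $f$ and almost every seed $u$,
$$P_f(T_{n_k}\ne c_{n_k}\mid U=u)\le1/4\quad\text{for all large }k.$$
The centering is jointly measurable in $(f,u)$. By Fubini's theorem, we can fix one $u$ for which this holds for $\Pi$-almost every $f$.

For $2^k\le n<2^{k+1}$, compute $T_{n_k}$ with this seed on $16k$ disjoint subsamples. Let $V_n$ be the value obtained by a strict majority of them, or 0 if there is none. By Hoeffding's inequality, for these $f$ and large $k$, we have $V_n=c_{n_k}(f,u)$ except with probability $e^{-2k}$. Since $\|V_n\|\le Cn$ always, $\sqrt n\,\|V_n-\mathbb E_fV_n\|\to0$ in probability. Moreover $\|V_n-f\|=O_P(\varepsilon_{n_k})$, and $\varepsilon_{n_k}\asymp(\log^5n/n)^\omega$. Applying (13) to $V_n$ completes the proof. ∎

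**Remark 3.** The exponent $\omega$ is the minimax exponent when $\beta q<2d$. When $\beta q>2d$, Theorem 1 provides a $\Pi$ for which even the accuracy $n^{-\omega}$ is incompatible with a root-$n$ limit. For $q=\infty$, part (i) extends the threshold in Theorem 3 of Stupfler (2016) to all estimators and all nonrandom centerings, at every accuracy satisfying (A).

## 3 Concluding remarks

Condition (L) expresses a choice that every estimator must make at each resolution level. Either the sampling noise is already invisible at the normalization $r_n$, or the level must be frozen, at a cost $k_j\sigma_j^2$. Proposition 1 shows that partial damping is no cheaper than freezing. The critical value $\beta q=2d$ is where the dominant cost moves between the densest level and the sparsest one.

Proposition 1 is not specific to densities. Condition (O) holds for a Gaussian vector with mean $\theta\in[-1,1]^N$ and covariance $\tau^2I$. Suppose that $\tau\sqrt{\log(2N)}\le1$ and that an estimator has average uniform risk at most $\eta_0$. On average over $\theta$, it then misses its most likely ball of radius $\eta_0\tau\sqrt{\log(2N)}$ with probability at least $\eta_0\min(1,\tau\sqrt N)$. Proposition 2 gives a matching order of probability for a ball of radius zero.

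Our positive results are existence theorems. The estimators depend on the smoothness class, and we make no claim about computing them efficiently. Their limits describe the fluctuations around $c_n$. They do not control the bias $c_n-f$, so they do not by themselves give confidence bands for $f$. Estimators with discontinuous paths have not been considered.

One case of the classification remains open. When $\beta q=2d$, we have proved that (L) is necessary, which is enough for Theorem 3(iii), but we have not proved that it is sufficient. All levels then have the same cost, and their rounding errors can accumulate at a single point, so further logarithmic factors may appear.
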